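# The core-center of the density estimation game

Claude

*Autonomous unpublished manuscript*

**Abstract:** García-Jurado, Méndez-Naya and Sánchez-Sellero turned a sample of size $m$ into a cost game whose players are bins of width $\delta$, and found that its Shapley value is a moving average over $2k+1$ bins. We ask what is estimated by the center of gravity of the core of the same game. We give an exact formula for this nonlinear estimator and prove that it is asymptotically a weighted moving average over order $k^2$ bins. This holds in mean square on compact intervals near which the density is positive and twice continuously differentiable, provided that $k^3\delta+k/\sqrt{m\delta}$ decays as a power of $m$. As $k$ grows, the rescaled weights converge to an explicit mixture of Laplace densities. When $k^2\delta$ has the optimal order $m^{-1/5}$, the approximation holds for all $k\le m^{1/5-\varepsilon}$, and the exponent $1/5$ cannot be increased.

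**Key Words:** Cooperative Games, Core-Center, Density Estimation, Equivalent Kernel.

## 1 Introduction

The core of a concave cost game has two natural centers. One is the Shapley value, which averages the vertices of the core, counted with multiplicity (Shapley (1971)). The other is the core-center of González-Díaz and Sánchez-Rodríguez (2007), which averages all its points. The second is much harder to handle. It is not additive, and computing the centroid of a general polytope is #P-hard (Rademacher (2007)). Exact expressions are known for special classes, such as airport games (González-Díaz et al (2016)).

García-Jurado et al (2004) associated a concave game with a random sample. They argued that a fair density estimate should lie in its core, selected the Shapley value, and obtained a binned estimator with uniform kernel. The purpose of this note is to find out what the other center estimates.

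Every core allocation moves the mass of an observation by at most $k$ bins, so one might expect another kernel of width $k$. The width turns out to be of order $k^2$. In the range of parameters that we treat, the variance term of the core-center is therefore smaller than that of the Shapley value of the same game by a factor of order $k$.

We know of no earlier statistical analysis of the core-center as a density estimator. Kwon et al (2021) use the Shapley value in density estimation, but in order to value the observations. Closer in spirit are Davies and Kovac (2004), who select a density from a band around the empirical distribution function, and Silverman (1984), from whom we take the idea of describing an implicitly defined smoother by an equivalent kernel.

Section 2 gives the exact formula. Section 3 constructs the equivalent kernel and finds its limit. In section 4 we prove the approximation, obtain the mean integrated squared error and show that the range of $k$ is essentially the best possible.

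## 2 The core-center as a density estimator

Let $X_1,\dots,X_m$ be independent observations with density $f$. Fix $\delta>0$ and an integer $k\ge1$. Let $n_r$ be the number of observations in the bin $J_r=[\delta r,\delta(r+1))$, and put $F_r=\sum_{j\le r}n_j$. The *window* of an observation in $J_r$ is $\{r-k,\dots,r+k\}$. The set of players $N$ is the union of the windows, and $v(S)$ is the number of observations whose window meets $S$. This is the game of García-Jurado et al (2004), multiplied by $m\delta$.

The core consists of the $y\in\mathbb R^N$ with $\sum_{i\in N}y_i=m$ and $\sum_{i\in S}y_i\le v(S)$ for all $S\subset N$. The core-center $\gamma$ is the mean of the uniform distribution on the core. Extending allocations by zero outside $N$, we define the *core-center estimator* by
$$\hat f_C(x)=\frac{\gamma_i}{m\delta},\qquad x\in J_i .$$
Two remarks simplify its study.

1. If two consecutive nonempty bins are more than $2k$ apart, the game splits and its core is a product, whose factors can be treated separately. In this section we suppose that this does not happen, and that the first and last nonempty bins are $1$ and $q$.

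2. Put $Y_i=\sum_{j\le i}y_j$. Then $y$ is in the core if and only if
$$Y_{i-1}\le Y_i\quad\text{and}\quad F_{i-k}\le Y_i\le F_{i+k}\qquad\text{for all } i. \tag{1}$$
Necessity follows from the constraints for $N\setminus\{i\}$ and for the initial and final segments of $N$. Conversely, represent bin $r$ by $[F_{r-1},F_r]$ and give $[Y_{i-1},Y_i]$ to player $i$. By (1), each bin is shared only within its window, so no coalition $S$ receives more than $v(S)$.

A *path* is a sequence of integers $1-k=p_0\le p_1\le\dots\le p_q=q+k$ with $r-k<p_r\le r+k$ for $0<r<q$. Write $a_r=p_r-p_{r-1}$, and choose a path at random with probability proportional to
$$\prod_r \frac{n_r^{a_r}}{a_r!}\qquad(0^0=1). \tag{2}$$
The subdivision used in the next proof is familiar from volume computations (Stanley and Pitman (2002)), and the recursion is of the type used by Noé (1972).

**Theorem 1** *For every $i\in N$,*
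$$\gamma_i=E\sum_{r=1}^q\frac{n_r}{a_r+1}\,I\{p_{r-1}\le i\le p_r\}.$$
*The vector $\gamma$ can be computed with $O(k^2|N|)$ arithmetic operations.*

**Proof.** Outside a null set, each $F_r$ with $0<r<q$ is interior to the segment of exactly one player $p_r$. For nondecreasing $Y$, (1) says precisely that $p$ is a path. Given $p$, the interval $[F_{r-1},F_r]$ contains $a_r$ of the points $Y_i$, which are ordered and otherwise free. Hence the corresponding part of the core is a product of simplices, with volume (2). On that part, the $a_r+1$ pieces of bin $r$ have equal mean lengths and go to the players $p_{r-1},\dots,p_r$. This proves the formula.

Forward and backward summation in (2) gives the law of every pair $(p_{r-1},p_r)$ in $O(k^2)$ operations per bin. Each value of a pair adds a constant to $\gamma$ on an interval, which changes only two of the differences $\gamma_{i+1}-\gamma_i$. □

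For example, if $k=1$ and $n_1=n_2=1$, the core-center is $(5,7,7,5)/12$ and the Shapley value is $(4,8,8,4)/12$.

We need two local identities. Put $K=2k$ and $t_r=p_r-r+k$. Away from the ends of the path, $t_r\in\{1,\dots,K\}$ and $a_r=1+t_r-t_{r-1}$. For sequences $n$ and $t$ define
$$\psi_0(n,t)=\sum_{r=1-k}^{k}n_r\,(I\{r\le0\}-\beta_r),$$
$$\psi_1(n,t)=\frac{n_{k+1}I\{t_k=1\}}{a_{k+1}+1}-\frac{n_{-k}I\{t_{-k}=K\}}{a_{-k}+1},$$
where $\beta_r$ is the proportion of the integers in $[p_{r-1},p_r]$ that are at most $0$. For $d=0,1$, let $\Psi_d(i)$ be the expectation under (2) of $\psi_d(n_{i+\cdot},t_{i+\cdot})$.

**Lemma 1** *If all bins within distance $k+2$ of $i$ are nonempty, then*
$$\gamma_i=n_i-\Psi_0(i)+\Psi_0(i-1),\qquad \gamma_{i+1}-\gamma_i=\Psi_1(i).$$

**Proof.** By Theorem 1, $\Psi_0(i)=F_i-EY_i$, which gives the first identity. Given the other coordinates, $Y_i$ is uniform between $\max(Y_{i-1},F_{i-k})$ and $\min(Y_{i+1},F_{i+k})$. Taking expectations,
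$$\gamma_{i+1}-\gamma_i=E(Y_{i+1}-F_{i+k})_+-E(F_{i-k}-Y_{i-1})_+ .$$
The two terms are the mean share of player $i+1$ in bin $i+k+1$ and that of player $i$ in bin $i-k$. They are the two terms of $\Psi_1(i)$. □

These results remain valid for real $n_r\ge 0$.

## 3 The equivalent kernel

When the counts are all equal, (2) is governed by the $K\times K$ matrix
$$M(t,t')=\frac1{(t'-t+1)!},$$
whose entries are zero for $t'<t-1$. Let $\rho$ be its Perron eigenvalue and $g$ a positive right eigenvector. Consider the stationary Markov chain $(t_j)_{j\in\mathbb Z}$ with transition matrix
$$P(t,t')=\frac{M(t,t')g(t')}{\rho\, g(t)}.$$
Since $M(t,t')=M(K+1-t',K+1-t)$, the stationary law $P_\infty(t)$ is proportional to $g(t)g(K+1-t)$, and the law of the chain is invariant under the reflection $t_j\mapsto K+1-t_{-j}$. In particular, $s_j=t_j-(K+1)/2$ has mean zero. With $a_j=1+t_j-t_{j-1}$, put
$$V=\frac{I\{t_0=1\}}{a_1+1},\qquad \alpha=EV,\qquad \mu(j)=-\frac{E(Vs_j)}{\alpha},$$
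and define
$$w_k(j)=\alpha\,\big[\,I\{|j|\le k\}+\mu(j-k)+\mu(-j-k)\,\big],\qquad j\in\mathbb Z. \tag{3}$$
The first term is a multiple of the Shapley weights. For large $k$, the other two carry almost all the mass. Write $\sigma_k^2=\sum_j j^2w_k(j)$, $R_k=\sum_jw_k(j)^2$ and
$$\kappa(x)=16\sum_{\nu=2,4,6,\dots}\frac{\nu^2}{(\nu^2-1)^2}\exp\Big(-\frac{(\nu^2-1)\pi^2|x|}{2}\Big).$$
The sums over even $\nu$ of $\nu^2/(\nu^2-1)^3$ and $\nu^2/(\nu^2-1)^5$, which are familiar from the quantum particle in a box, equal $\pi^2/64$ and $\pi^2(15-\pi^2)/3072$ by partial fractions. Thus $\kappa$ is a density with variance $(15-\pi^2)/(6\pi^4)$. Numerically, $\int\kappa^2\approx3.93$.

In this section $c$ and $C$ denote positive absolute constants.

**Theorem 2** *For every $k\ge1$, $w_k$ is a symmetric probability distribution on $\mathbb Z$, and $w_k(j)\le CK^{-2}e^{-c|j|/K^2}$. As $k\to\infty$, $K^2w_k(\lfloor K^2x\rfloor)\to\kappa(x)$ for every $x\ne0$, and*
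$$\sigma_k^2\sim\frac{15-\pi^2}{6\pi^4}\,K^4,\qquad R_k\sim\frac1{K^2}\int\kappa^2 .$$

The proof uses two lemmas. The limit process behind the first is Brownian motion conditioned to stay in an interval, the taboo process of Knight (1969).

**Lemma 2**

*(a) $\rho\ge e^{1-C/K^2}$ and, after normalization, $g(t)\asymp\min(t,K+1-t)$ uniformly in $K$. Hence $P_\infty(t)\ge cK^{-3}$ for all $t$, and $P_\infty(1)=P_\infty(K)\le CK^{-3}$.*

*(b) $P$ is stochastically monotone, and $P^j(t,\cdot)$ is within $Ce^{-cj/K^2}$ of $P_\infty$ in total variation.*

*(c) If $K\to\infty$ and $j/K^2\to x>0$, then both $E(s_j\mid t_0=K)/K$ and $-E(s_j\mid t_0=1)/K$ tend to $\kappa(x)/(2\pi^2)$.*

**Proof.** Define $D_u(\varrho)$ by $\sum_{u\ge0}D_uz^u=1/(e^z-\varrho z)$. Then $\sum_{a=0}^u D_{u-a}/a!=\varrho D_{u-1}$ for $u\ge1$. So, if $D_K(\varrho)=0$, the vector $t\mapsto D_{K-t}(\varrho)$ is an eigenvector of $M$ with eigenvalue $\varrho$.

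We have $e^z-ez=e(1-z)(1-B(z))$, where $B(z)=(1-e^{z-1})/(1-z)$ has positive coefficients with sum one. Therefore $D_u(e)>0$, and the only zero of $e^z-ez$ in some disc $|z|\le R_0$, with $R_0>1$, is the double zero $z=1$. For small $\theta>0$ take
$$\varrho=\frac{\sin\theta}{\theta}\,e^{\theta\cot\theta}=e^{1-\theta^2/2+O(\theta^4)} .$$
Then $z_\theta=(\theta/\sin\theta)e^{i\theta}$ and its conjugate are zeros of $e^z-\varrho z$. By Rouché's theorem there are no others in the disc. The residue theorem gives, uniformly in $u$,
$$G_u(\theta):=\tfrac12\varrho\,|z_\theta-1|\,D_u(\varrho)=\Big(\frac{\sin\theta}{\theta}\Big)^{u+1}\sin\big((u+1)\theta+\omega\big)+O(\theta R_0^{-u}),$$
where $\omega=\arg(z_\theta-1)-\pi/2=O(\theta)$.

Fix an integer $\nu\ge1$ and let $K\to\infty$. By the intermediate value theorem, $G_K$ has a zero $\theta_\nu=\nu\pi/K+O(K^{-2})$. At this zero, $(K+1)\theta_\nu+\omega=\nu\pi+O(R_0^{-K})$. It follows that
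$$G_u(\theta_\nu)=\sin(\nu\pi u/K)+O(1/K)\quad\text{uniformly in }0\le u\le K,$$
and that, for fixed $u$,
$$KG_u(\theta_\nu)\to\tfrac12e\nu\pi D_u(e),\qquad KG_{K-u}(\theta_\nu)\to(-1)^{\nu-1}\nu\pi u .$$
For $\nu=1$ and large $K$, these three estimates give $G_u(\theta_1)\asymp\min(u+1,K-u)/K$ for $0\le u<K$. This eigenvector is positive, so it is the Perron vector, and (a) follows.

Put $U_\nu(y)=\sin(\nu\pi y)/\sin(\pi y)$, extended continuously to $[0,1]$. The same estimates show that $G_u(\theta_\nu)/G_u(\theta_1)-U_\nu(u/K)\to0$ uniformly in $0\le u<K$. These ratios are eigenfunctions of $P$, with $u=K-t$. Write $y_j=(K-t_j)/K$. If the starting point $y_0$ tends to $y$ and $j/K^2\to x>0$, then
$$EU_\nu(y_j)\to e^{-(\nu^2-1)\pi^2x/2}\,U_\nu(y).$$
The $U_\nu$ span the polynomials in $\cos\pi y$, which are dense in $C[0,1]$, and they are orthonormal for the weight $2\sin^2\pi y$. Hence $y_j$ converges in law to the distribution with density
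$$y'\mapsto2\sin^2(\pi y')\sum_{\nu\ge1}e^{-(\nu^2-1)\pi^2x/2}\,U_\nu(y)U_\nu(y'). \tag{4}$$
The integral $\int_0^1(1-2y)\sin(\pi y)\sin(\nu\pi y)\,dy$ equals $8\nu/(\pi^2(\nu^2-1)^2)$ for even $\nu$ and vanishes for odd $\nu$. Since $U_\nu(0)=\nu$ and $U_\nu(1)=(-1)^{\nu-1}\nu$, we obtain (c).

The sequence $1/a!$ is log-concave, so the $2\times2$ minors of $M$ are nonnegative. By the Cauchy–Binet formula, so are those of every $P^j$. Thus the difference of two rows of $P^j$ changes sign at most once, the rows increase stochastically, and their total variation distance equals their Kolmogorov distance.

For $x=1$ the sum in (4) lies between $0.99$ and $1.01$, because $|U_\nu|\le\nu$. Arguing along subsequences of starting points, we conclude that any two rows of $P^{K^2}$ are within $1/2$ in total variation when $K$ is large. For each of the remaining $K$, the matrix $P^{K^2}$ is positive. Iteration gives (b). □

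For the stationary chain and $d=0,1$, put
$$b_d(r)=E\,\frac{\partial\psi_d}{\partial n_r}+\operatorname{Cov}\big(\psi_d(\mathbf 1,t),a_r\big), \tag{5}$$
where $\mathbf 1$ is the sequence of ones. By Lemma 2(b) and reflection, $|b_d(r)|\le CK^2e^{-c|r|/K^2}$.

**Lemma 3** *For all $j\in\mathbb Z$,*
$$w_k(j)=I\{j=0\}-b_0(-j)+b_0(1-j),\qquad w_k(j+1)-w_k(j)=b_1(-j).$$

**Proof.** Let $w(j)$ denote the right side of the first identity. Take the game with $n_r=1$ for $|r|\le T$ and $n_r=0$ otherwise. Differentiating (2) shows that $\partial\Psi_d(i)/\partial n_{i+r}$ has the form (5), with expectations taken under the law of the shifted path. As $T\to\infty$, it tends to $b_d(r)$ by the Perron–Frobenius theorem. Lemma 1 now gives $\partial\gamma_j/\partial n_0\to w(j)$ and $w(j+1)-w(j)=b_1(-j)$. Since $w$ vanishes at infinity, $w(-j)=\sum_{r>j}b_1(r)$.

This sum telescopes, because $a_r=1+s_r-s_{r-1}$. The first term of $\psi_1$ contributes $\alpha[I\{j\le k\}+\mu(j-k)]$. By reflection, the second contributes $-\alpha[I\{j<-k\}-\mu(-j-k)]$. The total is $w_k(j)$. As (3) is symmetric, $w=w_k$. □

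**Proof of Theorem 2.** The first identity of Lemma 3 gives $\sum_jw_k(j)=1$.

For $j\le0$, the Markov property and reflection give $\mu(j)=E(s_{|j|}\mid t_0=K)$. Weighting by $V$ gives $t_1$ the law $P(1,\cdot)$ tilted by a decreasing function. By stochastic monotonicity,
$$-E(s_j\mid t_0=1)\le\mu(j)\le-E(s_{j-1}\mid t_0=1)\qquad(j\ge1).$$
Lemma 2 therefore yields $0\le\mu(j)\le CKe^{-c|j|/K^2}$, and $\mu(j)/K\to\kappa(x)/(2\pi^2)$ when $j/K^2\to x\neq0$.

Summing (3) and using dominated convergence, we find $\alpha K^3\to\pi^2$. The bound and the pointwise limit follow from (3). The limits for $\sigma_k^2$ and $R_k$ follow by dominated convergence. □

## 4 Properties of the core-center estimator

We compare $\hat f_C$ with the linear estimator, of WARPing type,
$$\hat f_W(x)=\frac1{m\delta}\sum_rw_k(i-r)\,n_r,\qquad x\in J_i .$$
From now on $\delta$ and $k\ge 1$ depend on $m$, and $h=k^2\delta$. The sequence $k$ may be bounded or unbounded.

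**Theorem 3** *Let $f$ be positive and twice continuously differentiable on a neighborhood of a compact interval $A$. Suppose that, for some $\varepsilon>0$,*
$$\eta:=k^3\delta+\frac{k}{\sqrt{m\delta}}=O(m^{-\varepsilon}).$$
*Then, for some constant $C$,*
$$\sup_{x\in A}E\big(\hat f_C(x)-\hat f_W(x)\big)^2=O\Big(\eta^2(\log m)^C\Big(h^4+\frac1{mh}\Big)\Big), \tag{6}$$
*and*
$$E\int_A(\hat f_C-f)^2=\frac{\delta^2}{12}\int_Af'^2+\frac{\sigma_k^4\delta^4}{4}\int_Af''^2+\frac{R_k}{m\delta}\int_Af+o\Big(\delta^2+h^4+\frac1{mh}\Big). \tag{7}$$

**Proof.** We linearize both identities of Lemma 1 and interpolate between the two remainders.

Constants may now depend on $f$, $A$ and the bound on $\eta$. We write $a\lesssim b$ for $a\le C(\log m)^Cb$, and call a quantity *negligible* if it is $O(m^{-p})$ for every $p$. Norms are Euclidean. Put
$$\lambda=m\delta,\qquad\lambda_r=En_r,\qquad L=K^2\lceil\log^3m\rceil .$$
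For large $m$ we have $K\le m$ and $\lambda\ge m^{\varepsilon}$, and $L\delta\to0$.

By Bernstein's inequality, outside an event of negligible probability, $|n_r-\lambda_r|\le\sqrt\lambda\log m$ for all bins in a fixed neighborhood of $A$. These bins are then nonempty. For bins $i$ near $A$, the vector $n^i=(n_{i+r})_{-L<r\le L}$ then satisfies
$$\|n^i/\lambda_i-\mathbf 1\|\le C\big(L^{3/2}\delta+\sqrt{L/\lambda}\,\log m\big)\lesssim\eta . \tag{8}$$
The functions of the sample used below are bounded by powers of $m$, so the exceptional event contributes negligibly to their moments.

*Step 1: localization.* A *bridge with weights $u$* is the law on a stretch of states in $\{1,\dots,K\}$, with both end states fixed, that is proportional to $\prod u_r^{a_r}/a_r!$. It is unchanged when $u$ is multiplied by a scalar, since $\sum a_r$ is fixed. Call it *flat* if $u=\mathbf 1$.

By Lemma 2 there is an integer $\ell\asymp K^2\log m$ such that $P^j(t,t')/P_\infty(t')\in[1/2,2]$ for all $j\ge\ell$. A flat bridge of length $j\in[\ell,2L]$ is obtained by conditioning independent Poisson(1) variables $a_r$ on an event of probability
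$$e^{-j}M^j(t,t')=(\rho/e)^jP^j(t,t')\,g(t)/g(t')\ge\exp(-C\log^3m).$$

For a complex vector $z$ put $S_z=\sum z_r(a_r-1)$. If the $a_r$ are independent Poisson(1) variables and $\|z\|=1$, their moment generating function gives $Ee^{|S_z|}\le C$. After conditioning on any event of probability at least $\exp(-C\log^3m)$, the bound becomes $e^\Lambda$ with $\Lambda=C'\log^3m$. Jensen's inequality then gives, under the conditional law,
$$Ee^{|S_z|}\le e^{\Lambda\|z\|}\qquad(\|z\|\le1). \tag{9}$$

Let $u$ be real with $\|u-\mathbf 1\|\le c/\Lambda$, where $c$ is small. The matrix of total weights of a block of $\ell$ steps has entries
$$H(t,t')=M^\ell(t,t')\Big(\prod u_r\Big)Ee^{S_{\log u}},$$
the expectation being taken under the flat bridge from $t$ to $t'$. By (9), this expectation lies in $[1/2,3/2]$. So all the ratios $H(a,b)H(a',b')/(H(a,b')H(a',b))$ are at most $144$.

A bridge is a Markov chain whose transition matrix over a block arises from $H$ by rescaling rows and columns, which preserves these ratios. Any two rows of that transition matrix are therefore within a factor $144$ of each other, and each block contracts total variation by a fixed factor. The same holds backwards. There are at least $c\log^2m$ blocks in $L/8$ steps, so:

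(∗) *For such weights, changing an end state of a bridge changes negligibly the joint law of the states at distance at least $L/4$ from that end.*

For a positive vector $u$, let $\Phi_d(u)$ be the expectation of $\psi_d(u,t)$ under the bridge on $[-L,L]$ with weights $u$ and both end states equal to $1$. This function is homogeneous of degree one. Given $t_{i-L}$ and $t_{i+L}$, the law (2) between them is a bridge with weights $n^i$. By (8) and (∗), $\Psi_d(i)-\Phi_d(n^i)$ is negligible.

*Step 2: linearization.* Let $E^\circ$ refer to the flat bridge on $[-L,L]$ with end states $1$. Then
$$\Phi_d(u)=\frac{E^\circ[\psi_d(u,t)\,e^{S_{\log u}}]}{E^\circ e^{S_{\log u}}}.$$
By (9), this is holomorphic on the complex ball $\|u-\mathbf 1\|<c/\Lambda$, where the denominator has modulus at least $1/2$. We claim that on this ball
$$|\Phi_d|\le CB_d,\qquad\text{where } B_0=k,\quad B_1=k^{-3}.$$
For $d=0$, use $|\psi_0|\le4k$. For $d=1$, note that the stationary chain is a mixture of flat bridges. By (∗) and Lemma 2(a), each of the events $\{t_k=1\}$ and $\{t_{-k}=K\}$ therefore has probability of exact order $k^{-3}$ under $E^\circ$. Applying (9) conditionally on each of them proves the claim.

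By Cauchy's estimate, the Hessian of $\Phi_d$ has operator norm $\lesssim B_d$ on the real ball of half the radius.

The derivative $\partial_r\Phi_d(\mathbf 1)$ is given by (5) with $E^\circ$ in place of $E$, and it differs negligibly from $b_d(r)$. For $|r|\le L/2$ this follows directly from (∗). For larger $|r|$ both quantities are negligible, as one sees by conditioning on $(t_{r-1},t_r)$ and using (∗).

Define $Q_d(n)=\Phi_d(n)-\nabla\Phi_d(\mathbf 1)\cdot n$, with $Q_d(n)=0$ if a coordinate of $n$ vanishes. Let $\Delta Q_d(n)$ be the vector whose $r$th entry is the change in $Q_d$ when $n_r$ increases by one. If $\|n/\lambda_i-\mathbf 1\|\lesssim\eta$, homogeneity and the Hessian bound give
$$|Q_d(n)|\lesssim\lambda B_d\eta^2,\qquad\|\nabla Q_d(n)\|\lesssim B_d\eta,\qquad\|\Delta Q_d(n)-\nabla Q_d(n)\|\lesssim\frac{B_dk}{\lambda}\le\frac{B_d\eta^2}{k}. \tag{10}$$

Let $\xi_i=\gamma_i-\sum_rw_k(i-r)n_r$. Lemmas 1 and 3 give, up to negligible errors,
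$$\xi_i=Q_0(n^{i-1})-Q_0(n^i),\qquad \xi_{i+1}-\xi_i=Q_1(n^i). \tag{11}$$

*Step 3: the variance of $\xi_i$.* The inequality of Efron and Stein (1981) implies that $\operatorname{Var}Z\le mE(Z-Z')^2$ whenever $Z$ is a symmetric function of the sample and $Z'$ is a function of its first $m-1$ observations. Let $n'$ be the analogue of $n^i$ for those observations; it also satisfies (8) outside an event of negligible probability. By (10),
$$\operatorname{Var}Q_d(n^i)\le E\sum_r\lambda_{i+r}\,\big(\Delta Q_d(n')\big)_r^2\lesssim\lambda B_d^2\eta^2 .$$
Now use, with $l=k^2$, the identity
$$\xi_i=\frac1l\sum_{j=0}^{l-1}\xi_{i+j}-\sum_{j=0}^{l-2}\Big(1-\frac{j+1}{l}\Big)(\xi_{i+j+1}-\xi_{i+j}).$$
By (11), the first sum telescopes and the second consists of values of $Q_1$. Thus
$$\sqrt{\operatorname{Var}\xi_i}\lesssim\sqrt\lambda\,\eta\,\Big(\frac{B_0}{l}+lB_1\Big)=\frac{2\sqrt\lambda\,\eta}{k}=\frac{2\lambda\eta}{\sqrt{mh}}. \tag{12}$$

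*Step 4: the mean of $\xi_i$.* For $0\le\tau\le1$, consider multinomial counts $n$ from $m$ trials with mean vector $(1-\tau)En^{i-1}+\tau En^i$, the remaining probability going to an extra cell. Put $\dot\lambda=En^i-En^{i-1}$. Differentiating the product measure gives
$$\frac{d}{d\tau}EQ_0(n)=E\big[\dot\lambda\cdot\Delta Q_0(n')\big],$$
where $n'$ counts $m-1$ trials. Again $n'$ satisfies (8) outside an event of negligible probability.

The first and second differences of the $\lambda_r$ are $O(\lambda\delta)$ and $O(\lambda\delta^2)$. Hence $\|\dot\lambda\|\lesssim\lambda\delta k$. Moreover, with $\vartheta=(\lambda_i-\lambda_{i-1})/\lambda_i=O(\delta)$, we can write $\dot\lambda=\vartheta n'+\zeta$, where
$$\|\zeta\|\le\|\dot\lambda-\vartheta\lambda_i\mathbf 1\|+|\vartheta|\,\|\lambda_i\mathbf 1-n'\|\lesssim\lambda k^3\delta^2+\lambda\delta\eta\lesssim\lambda\delta\eta .$$
Euler's identity gives $n'\cdot\nabla Q_0(n')=Q_0(n')$. So, by (10),
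$$|\dot\lambda\cdot\Delta Q_0|\le|\vartheta Q_0|+\|\zeta\|\,\|\nabla Q_0\|+\|\dot\lambda\|\,\|\Delta Q_0-\nabla Q_0\|\lesssim\lambda\delta k\eta^2 .$$
Integrating in $\tau$ and using (11), we obtain
$$|E\xi_i|\lesssim\lambda\delta k\eta^2=\lambda\eta\Big(h^2+\frac{k^3\delta}{\sqrt{mh}}\Big).$$
Since $\hat f_C-\hat f_W=\xi_i/\lambda$ on $J_i$, this and (12) prove (6).

*Step 5: the integrated error.* Let $\bar f$ equal the average of $f$ on each bin. By Theorem 2, $\sigma_k^2\asymp k^4$ and $R_k\asymp k^{-2}$. Bins outside a fixed neighborhood of $A$ contribute $O(h^{-1}e^{-c/h})$ to $\hat f_W$ on $A$. Whenever $h\to0$, Taylor's formula, the symmetry of $w_k$ and its exponential bound therefore give, uniformly on $A$,
$$E\hat f_W-\bar f=\tfrac12\sigma_k^2\delta^2f''+o(h^2),\qquad \operatorname{Var}\hat f_W=\frac{R_k}{m\delta}\,(f+o(1)). \tag{13}$$
On each whole bin, $\hat f_C-\bar f$ is orthogonal to $\bar f-f$. The two incomplete bins of $A$ contribute only to the remainder in (7). Finally, $\int_A(\bar f-f)^2=\frac{\delta^2}{12}\int_Af'^2+o(\delta^2)$. So (7) follows from (6) and (13). □

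The second and third terms of (7) are balanced when $h\asymp m^{-1/5}$. In that case $\eta\asymp km^{-1/5}+(km^{-1/5})^2$, so Theorem 3 covers every $k\le m^{1/5-\varepsilon}$. The exponent is sharp.

**Theorem 4** *Let $f$ and $A$ be as in Theorem 3, with $\int_Af''^2>0$. If $h\asymp m^{-1/5}$ and $k/m^{1/5}\to\infty$, then*
$$\liminf_{m\to\infty}\;m^{4/5}\,E\int_A(\hat f_C-\hat f_W)^2>0 .$$

**Proof.** Choose $[a,b]\subset A$ with $f'(a)\ne f'(b)$. A core allocation moves no mass farther than $(k+1)\delta$, so
$$E\int_a^b(\hat f_C-f)=O(k\delta)=O(h/k)=o(h^2).$$
By (13), which requires only $h\to0$,
$$E\int_a^b(\hat f_W-f)=\tfrac12\sigma_k^2\delta^2\big(f'(b)-f'(a)\big)+o(h^2),$$
and this has exact order $h^2$. The Cauchy–Schwarz inequality completes the proof. □

We can now compare the two centers, under the assumptions of Theorem 3.

1. The integrated variance of the Shapley estimator on $A$ is asymptotic to $\int_Af/((2k+1)m\delta)$. In the same game, the variance term of the core-center is $(2k+1)R_k$ times this, a factor of about $1.97/k$ for large $k$.

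2. Suppose that $h\asymp m^{-1/5}$, $k/m^{1/10}\to\infty$ and $k\le m^{1/5-\varepsilon}$. Then $\delta^2=o(h^4)$, and (7) becomes the classical expansion for a kernel estimator with kernel $\kappa$ and bandwidth $4k^2\delta$. The core-center has mean integrated squared error of order $m^{-4/5}$ on $A$. That of the Shapley value of the same game is at least of order $km^{-4/5}$.

3. The comparison is reversed if the Shapley value may use a different game. If $\int_Af''^2>0$, the minimum of the expansion in 2 over the bandwidth is
$$\Big(12\int x^2\kappa\;\Big(\int\kappa^2\Big)^2\Big)^{2/5}\approx1.22$$
times the corresponding minimum for the uniform kernel.

## 5 Final discussion

The two centers of the core smooth by different mechanisms. The Shapley value spreads each observation over its own window, regardless of the rest of the sample. Under the core-center, the mass of a new observation also stays in its window, but it displaces the mass of its neighbors, which displaces that of theirs. Theorem 1 describes these displacements by a random walk confined to $2k$ states. Such a walk takes order $k^2$ steps to forget its starting point, and this is the origin of the bandwidth $k^2\delta$.

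Our error expansion is local, and says nothing about points where $f$ vanishes or jumps. We have also not identified the behavior of the estimator at the critical order $k\asymp m^{1/5}$. There the displacement required by the linear approximation is comparable with the largest one that the core allows, and we expect a limit that is nonlinear in $f$.
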